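\documentclass[preprint]{elsarticle}
\usepackage{times,amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\BV}{\mathrm{BV}}
\newcommand{\w}{\mathrm{weak}^{\star}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bnu}{\bm{\nu}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\V}{\mathcal{V}}

\begin{document}
\begin{frontmatter}

\title{Sampling BV Images Along Segments:\\ Polygonal Splines in Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
On the line, total-variation (TV) regularization with finitely many samples produces splines. In the plane, the known representer theorems produce indicators of arbitrary Jordan domains, which have no finite description.

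We establish a spline theory for the isotropic TV of an image that is sampled by $M$ integrals along segments, as in tomography. These functionals are not $\w$-continuous, and minimizers may fail to exist. We prove that the limits of minimizing sequences form a compact convex set whose extreme points combine at most $M$ indicators of simple polygons, each with $O(M^3)$ corners. The exponent $3$ is optimal. We then prove that the continuous-domain problem with quadratic loss can be solved to accuracy $\epsilon$ in time polynomial in the size of the input and in $\log(1/\epsilon)$.
\end{abstract}

\begin{keyword}
total variation, traces, tomography, representer theorem, polygons, computational complexity.
\end{keyword}

\end{frontmatter}

\section{Introduction}

Total-variation (TV) regularization is a standard way to recover a function with jumps from finitely many measurements. On the real line, the extreme points of the solution set are splines with few knots \cite{UFW}. Guillemet and Unser \cite{GU} have extended this description to one-sided point samples of functions of bounded variation (BV). Such samples are continuous but not $\w$-continuous, so the solution set has to be replaced by a set of limits of approximate solutions.

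In the plane, a BV function has no value at a given point, but it has one-sided traces on curves. The counterpart of a point sample is therefore an integral along a segment. This is also the ideal measurement of X-ray tomography. Two difficulties arise. First, the standard theory does not apply, again for lack of $\w$-continuity. Second, where that theory does apply, it expresses solutions in terms of Jordan domains, which form an infinite-dimensional family. It gives neither a parametric form nor a finite algorithm. We show that segment samples remove the second difficulty, and that they can do so only because of the first.

\subsection{Contributions}

Let $\Omega\subset\R^2$ be a closed rectangle. Let $\BV(\Omega)$ be the space of integrable functions on $\R^2$ that vanish outside $\Omega$ and have finite isotropic total variation $\TV(f)=|\mathrm{D}f|(\R^2)$. Let $S_1,\ldots,S_M\subset\Omega$ be closed segments of positive length. We assume that none is contained in $\partial\Omega$ and that any two have at most one common point. Each segment has a positive and a negative side, with corresponding traces $f^{\pm}$. For a fixed $\omega\in[0,1]$, the samples $\bnu(f)\in\R^M$ and the loss functional are
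\begin{equation}\label{eq:loss}
\nu_m(f)=\int_{S_m}\big(\omega f^++(1-\omega)f^-\big)\,\mathrm{d}\mathcal{H}^1,
\qquad
\J(f)=E\big(y,\bnu(f)\big)+\lambda\,\TV(f).
\end{equation}
A \emph{polygonal spline} is a finite linear combination of indicators of simple polygons. We obtain four results.

\begin{itemize}
\item[(i)] \textbf{Polygonal Representer Theorem.} The limits of minimizing sequences of $\J$ form a compact convex set. Each extreme point is a polygonal spline made of at most $M$ polygons with at most $CM^3$ corners each (Theorem \ref{th:RT}). The constant $C$ is absolute, so the bound does not depend on the angles or distances between the segments. If $\J$ has a minimizer, then it has one of this form.

\item[(ii)] \textbf{Role of the Sampling Functionals.} With $\w$-continuous measurements, no nonzero polygonal spline is ever a solution (Proposition \ref{prop:nogo}).

\item[(iii)] \textbf{Optimality of the Bound.} There are problems whose extreme points are all built from polygons with at least $M^3/100$ corners (Theorem \ref{th:sharp}).

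\item[(iv)] \textbf{Polynomial-Time Resolution.} For the quadratic loss, a polygonal spline $f$ with $\J(f)\leq\inf_{\BV(\Omega)}\J+\epsilon$ can be computed in time polynomial in the size of the input and in $\log(1/\epsilon)$ (Theorem \ref{th:algo}). No source condition or nondegeneracy is assumed.
\end{itemize}

All three theorems rest on one geometric fact (Theorem \ref{th:count}). Three adjacent arcs of an optimal boundary have alternating orientations, and such arcs can stay side by side only through a total angle of $2\pi$.

\subsection{Related Work}

\begin{itemize}
\item \textbf{Sparsity Without a Parametric Form.} The extreme points of the TV ball are the signed, normalized indicators of Jordan domains \cite{ACMM,Fleming}. This yields the representer theorems of \cite{Boyer,BC}. The absence of a spline structure led Guillemet and Unser \cite{GUmixed} to change the regularizer, and their mixed-derivative norm has axis-parallel polygons as atoms. Here the regularizer remains the isotropic TV.

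\item \textbf{Traces Without Sparsity.} Schmidt \cite{Schmidt} proves semicontinuity and existence results for perimeter functionals with measure data, including measures on hypersurfaces. Our concern is the finite structure of the optimal sets.

\item \textbf{Continuous-Domain Algorithms.} The conditional-gradient methods of \cite{CIW,DDP} come with convergence rates. Each iteration, however, calls for the solution of a Cheeger or prescribed-curvature problem, which is approximated on a mesh or by local descent. We know of no earlier bound on the total running time that is polynomial in $\log(1/\epsilon)$.

\item \textbf{Shortest Paths and Cycles.} Several of our tools come from this area. The conversion of enclosed weight into a boundary cost, followed by a search for negative cycles, is used for planar graphs in \cite{PP}. Refraction, gliding along edges, and a quadratic bound on the number of links appear in the weighted-region problem of Mitchell and Papadimitriou \cite{MP}, who reach a running time polynomial in $\log(1/\epsilon)$. Direction-dependent costs are treated in \cite{Cheng} in time polynomial in $1/\epsilon$. Proposition \ref{prop:DP} adapts the ``one angle, one split'' idea of Chen and Han \cite{CH}, and the exchange of crossing paths is classical in Aubry--Mather theory \cite{Bangert}. Unlike \cite{CH,Cheng,MP}, we deal with signed costs and with closed curves that need not pass through any known point.
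\end{itemize}

\section{Mathematical Background}

\subsection{BV Functions in the Plane}

The following facts are in \cite[Chapter 3]{AFP}. The ball $\{\TV\leq1\}$ of $\BV(\Omega)$ is compact in $L^1$. A sequence is $\w$-convergent if and only if it converges in $L^1$ and has bounded TV. On a triangle, smooth functions are dense for the strict convergence, along which the boundary traces converge in $L^1$. Set $f_t=\one_{\{f>t\}}$ for $t>0$ and $f_t=-\one_{\{f<t\}}$ for $t<0$. The coarea formula and the layer-cake formula for traces give
\begin{equation}\label{eq:coarea}
f=\int_{\R}f_t\,\mathrm{d}t,\qquad \TV(f)=\int_{\R}\TV(f_t)\,\mathrm{d}t,\qquad \bnu(f)=\int_{\R}\bnu(f_t)\,\mathrm{d}t.
\end{equation}

By a Jordan domain we mean the interior of a rectifiable Jordan curve. If $P$ is one, then $\pm\one_P/\TV(\one_P)$ are extreme points of the TV ball. Every indicator in $\BV(\Omega)$ is a countable sum of signed indicators of Jordan domains whose total variations add up to its own \cite{ACMM,Fleming}.

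A \emph{loop} is a closed oriented polygonal curve $\gamma$ in $\Omega$. Its length $|\gamma|$ and its winding-number function $W_\gamma$ satisfy $\TV(W_\gamma)\leq|\gamma|$.

\subsection{Convexity}

Let $X$ be a compact convex subset of a Banach space. Milman's theorem states that, if $X$ is the closed convex hull of $Y$, then its extreme points lie in $\overline{Y}$. Dubins' theorem \cite{Dubins} states that an extreme point of the intersection of $X$ with $k$ hyperplanes is a convex combination of at most $k+1$ extreme points of $X$.

We also use the ellipsoid method \cite[Chapters 3 and 4]{GLS}. In particular, consider the sum of an affine function and of Euclidean norms of affine maps. It can be minimized over a box, with additive error $\delta$, in time polynomial in the size of the data and in $\log(1/\delta)$.

\section{Sampling Along Segments}

\begin{Proposition}\label{prop:cont}
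The map $\bnu$ is onto $\R^M$, and $2|\nu_m(f)|<\TV(f)$ for all $f\neq0$. No $\nu_m$ is $\w$-continuous.
\end{Proposition}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:cont}}]
Smooth bumps that meet a single segment show that $\bnu$ is onto. On a line orthogonal to $S_m$, a one-sided limit of $f$ is at most half its variation. Hence $2|\nu_m(f)|$ is at most the mass of the derivative of $f$ in the normal direction. This mass equals $\TV(f)$ only if the tangential derivative vanishes, which forces $f=0$. Finally, the indicators of shrinking neighborhoods of $S_m$ in $\Omega$ are $\w$-convergent to $0$, while their $m$th sample stays equal to $|S_m|$.
\end{proof}

It follows that
\begin{equation}
\Phi(s)=\inf\{\TV(f):\bnu(f)=s\}
\end{equation}
is a norm on $\R^M$. Its dual unit ball is
\begin{equation}
\C=\{c\in\R^M:\ \langle c,\bnu(f)\rangle\leq\TV(f)\text{ for all }f\}.
\end{equation}
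For $M=1$, the proof above gives $\Phi(s)=2|s|$, and the infimum is not attained for $s\neq0$. To keep track of the samples in the limit, we work with the compact convex set
\begin{equation}
\B=\overline{\{(f,\bnu(f)):\TV(f)\leq1\}}\subset L^1\times\R^M.
\end{equation}

Let $\Sigma=\bigcup_mS_m$. Let $V$ consist of the corners of $\Omega$, the endpoints of the segments, and their intersection points. Then
\begin{equation}
n:=\#V\leq\tbinom{M}{2}+2M+4.
\end{equation}
We fix a triangulation of $\Omega$ with vertex set $V$ in which each $S_m$ is a union of edges. It has at most $2n$ triangles and $3n$ edges. The words \emph{vertex} and \emph{edge} always refer to this triangulation, whereas polygons have \emph{corners}. A loop is \emph{generic} if it avoids $V\cup\partial\Omega$ and meets the edges finitely many times, passing each time from one triangle to another.

\begin{Proposition}\label{prop:hull}
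The set $\B$ is the closed convex hull of the points $(W_\gamma,\bnu(W_\gamma))/|\gamma|$, where $\gamma$ is a generic simple loop.
\end{Proposition}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:hull}}]
Approximate $f$ strictly, on each triangle, by continuous piecewise-affine functions. The traces on the edges converge, and hence so do $\TV$ and $\bnu$. We may thus assume that $f$ is piecewise affine and then, by \eqref{eq:coarea}, that $\pm f$ is the indicator of a polygonal set. The oriented boundary of this set splits into simple loops, so we may assume that $f=W_\gamma$ with $\gamma$ simple.

Write $\bnu=\omega\bnu^++(1-\omega)\bnu^-$. Bend each part of $\gamma$ that lies in some $S_m$ slightly toward the negative side, and make the result generic by a much smaller perturbation. This gives simple loops whose lengths, winding numbers, and samples tend to $|\gamma|$, $W_\gamma$, and $\bnu^+(W_\gamma)$. Bending toward the positive side gives $\bnu^-(W_\gamma)$.
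\end{proof}

In particular, $\B$, $\Phi$, and $\C$ do not depend on $\omega$. We next express the samples of a loop through its crossings.

\begin{Proposition}\label{prop:cross}
For adjacent triangles $T,T'$, there is an affine map $A_{TT'}=-A_{T'T}$ from their common edge to $\R^M$ with the following property. If a generic loop $\gamma$ passes from $T_{j-1}$ to $T_j$ at the points $x_j$, then
\begin{equation}
\bnu(W_\gamma)=\sum_jA_{T_{j-1}T_j}(x_j).
\end{equation}
The $m$th component of $A_{TT'}$ has slope $\pm1$ if the edge lies in $S_m$, and slope $0$ otherwise.
\end{Proposition}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:cross}}]
For each edge $e=[v,v']\subset S_m$, fix a path of edges from $\partial\Omega$ to $v$. For $x\in e$, the value $W_\gamma(x)$ is the signed number of crossings of $\gamma$ with this path followed by $[v,x]$. Integrate over $x\in e$. A crossing of the path contributes $\pm|e|$, and a crossing at $x_j\in e$ contributes $\pm|v'-x_j|$. It remains to sum over $e$.
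\end{proof}

\section{Tight Systems}

\subsection{Walks and Potentials}

We fix $c\in\R^M$ and set $\ell_{TT'}=-\langle c,A_{TT'}\rangle$.

\begin{Definition}
A \emph{link} is an oriented closed segment, possibly a point, together with a triangle that contains it. A \emph{walk} $R$ is a sequence of links $[x_j,x_{j+1}]\subset T_j$ such that $T_{j-1}$ and $T_j$ are adjacent and $x_j$ lies on their common edge. The triples $(T_{j-1},T_j,x_j)$ are its \emph{crossings}, and the sequence $(T_j)$ is its \emph{type}. A \emph{circuit} is a cyclic walk.
\end{Definition}

We write $|R|$ for the length of a walk and $\#R$ for its number of crossings. For $\beta\geq0$, we set
\begin{equation}
s(R)=\sum_jA_{T_{j-1}T_j}(x_j),\qquad w(R)=|R|-\langle c,s(R)\rangle,\qquad w_\beta(R)=w(R)+\beta\,\#R.
\end{equation}
For a fixed type, the \emph{cost} $w$ is a convex function of the points $x_j$. The penalty $\beta$ is zero in Section \ref{sec:res} and positive in Section \ref{sec:algo}.

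A generic loop that crosses an edge can be straightened into a circuit. Conversely, a circuit is a limit of generic loops of the same type. Propositions \ref{prop:cont}--\ref{prop:cross} therefore give $2|s_m(\Gamma)|\leq|\Gamma|$ for every circuit $\Gamma$, as well as
\begin{equation}\label{eq:feasible}
c\in\C\quad\Longleftrightarrow\quad w(\Gamma)\geq0\ \text{ for every circuit }\Gamma.
\end{equation}

\begin{Proposition}\label{prop:pot}
If $w_\beta\geq0$ on circuits, then there are $1$-Lipschitz functions $\psi_T:T\to\R$ such that
\begin{equation}\label{eq:pot}
\psi_{T'}-\psi_T\leq\ell_{TT'}+\beta\quad\text{on the common edge of $T$ and $T'$}.
\end{equation}
\end{Proposition}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:pot}}]
Let $\psi_T(x)$ be the infimum of $w_\beta$ over the walks that go from a fixed point of a fixed triangle to the point $x$ of $T$. It is finite. Indeed, such walks can be closed by one fixed return walk, and merging consecutive links of the same triangle does not increase the cost. Moving the last point gives the Lipschitz bound, and appending a crossing gives \eqref{eq:pot}.
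\end{proof}

A link $[x,x']\subset T$ is \emph{tight} if $\psi_T(x')-\psi_T(x)=|x'-x|$. A crossing is tight if \eqref{eq:pot} is an equality there, which is automatic for $\beta=0$. A walk is tight if all its links and crossings are. We use three consequences.

\begin{itemize}
\item[(T1)] The cost $w_\beta$ of a walk is at least the difference of the potentials at its ends, with equality if and only if the walk is tight.
\item[(T2)] If $[x,x']$ and $[x',x'']$ are tight in the same triangle, then $x'\in[x,x'']$, because $\psi_T$ is $1$-Lipschitz.
\item[(T3)] Let two consecutive links of a tight walk have unit directions $d,d'$ and meet outside $V$, on an edge with unit tangent $t$. By (T1), the cost is stationary with respect to the crossing point, so that
\begin{equation}\label{eq:snell}
(d'-d)\cdot t=\partial_t\ell_{TT'}.
\end{equation}
The right-hand side is $\pm c_m$ on $S_m$ and vanishes on edges that are not in $\Sigma$.
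\end{itemize}

\subsection{Number of Links}

Consider a link whose endpoints lie on the boundary of its triangle. It is \emph{singular} if it contains a vertex. Otherwise, it is a \emph{glide} if it lies in an edge and a \emph{chord} if it does not. A chord cuts off one vertex of its triangle. The \emph{angle} of the chord is the angle of the triangle at that vertex. In a family of disjoint chords that cut off the same vertex of the same triangle, two chords are \emph{neighbors} if no other one lies between them.

\begin{Definition}\label{def:tight}
A \emph{tight system} is a family of at most $n$ tight walks with the following properties.
\begin{itemize}
\item[1.] The walks may be cyclic or infinite. If a walk has a first or a last point, then this point is a vertex.
\item[2.] The links of any one triangle are pairwise disjoint, and the links are locally finite away from $V$.
\item[3.] Two consecutive links that meet outside $V$ have positive lengths and are not both contained in the crossed edge.
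\item[4.] Neighboring chords have opposite orientations.
\end{itemize}
\end{Definition}

Opposite orientations force the mean slope of the potential between two neighbors to decrease.

\begin{Proposition}\label{prop:quad}
Let $[x,x']$ and $[z',z]$ be disjoint tight chords of $T$ of angle $\theta$, with $x,z$ on one edge and $x',z'$ on another. Set
\begin{equation}\label{eq:slopes}
\mu=\frac{\psi_T(z)-\psi_T(x)}{|z-x|},\qquad \mu'=\frac{\psi_T(z')-\psi_T(x')}{|z'-x'|}.
\end{equation}
Then $\arcsin\mu'\leq\arcsin\mu-\theta$.
\end{Proposition}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:quad}}]
The vectors $I=z-x$ and $I'=z'-x'$ make the angle $\theta$. Tightness gives
\begin{equation}\label{eq:quad}
\mu|I|-\mu'|I'|=|x'-x|+|z-z'|\geq|I-I'|.
\end{equation}
If the claim fails, then there are $\alpha\geq\arcsin\mu$ and $\alpha'\leq\arcsin\mu'$ in $[-\frac\pi2,\frac\pi2]$ with $\alpha-\alpha'=\theta$, and one of the two inequalities is strict. Some unit vector $d$ satisfies $d\cdot I=|I|\sin\alpha$ and $d\cdot I'=|I'|\sin\alpha'$. Then $d\cdot(I-I')>\mu|I|-\mu'|I'|$, which contradicts \eqref{eq:quad}.
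\end{proof}

We also need one deformation. Let $x_0,\ldots,x_r\notin V$ be consecutive crossing points that are joined by chords, with $r\geq0$. There are nonzero vectors $v_j$ along the crossed edges, pointing to the left of the walk, such that the points $x_j+hv_j$ span chords parallel to the original ones. We call this deformation \emph{sliding}. The lengths of these chords and the crossing costs are affine in $h$ as long as the points stay inside their edges.

\begin{Theorem}\label{th:count}
There is an absolute constant $C$ such that every tight system has at most $Cn^2$ links and at most $CMn$ link endpoints on $\Sigma$.
\end{Theorem}

\begin{proof}[\textbf{Proof of Theorem \ref{th:count}}]
By Item 2, each triangle has at most three singular links. The chords that cut off a given vertex of a triangle can accumulate only at this vertex, so all but at most two of them have two neighbors. We call such chords \emph{inner}. By Item 2 again, the open quadrilateral between two neighbors meets no link.

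\textbf{Step 1.} We show that there are $O(n)$ glides. A \emph{strand} is a maximal sequence of consecutive chords of a walk. Only $O(n)$ strands are cyclic, infinite, or adjacent to a singular link. Any other strand $x_0,\ldots,x_r$ lies between glides $[g,x_0]$ and $[x_r,g']$. We claim that it contains a chord that is not inner.

Suppose otherwise. Slide the strand to the left, keeping $g$ and $g'$ fixed. Let $h^*>0$ be the first value of $h$ at which one of its chords touches its left neighbor. By Item 3, the link that precedes $[g,x_0]$ passes through the interior of the triangle of the first chord. Hence $g$ does not lie strictly between $x_0$ and the left neighbor of that chord, and the moving point does not pass over $g$. The same holds for $g'$.

The cost of the walk from $g$ to $g'$ is thus affine on an interval $[-h_0,h^*]$ with $h_0>0$. It is minimal at $h=0$ by (T1), so it is constant, and the walk is still tight at $h=h^*$. At that value, a displaced chord shares an endpoint with a neighbor of opposite orientation. This contradicts (T2) and proves the claim.

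There are therefore $O(n)$ strands. By Item 3, each glide is adjacent to a strand or to a singular link. Altogether, only $O(n)$ links are not inner chords. We call them \emph{exceptional}.

\textbf{Step 2.} A crossing between two inner chords is \emph{regular} if, on the left and on the right, the neighbors of the two chords have the same endpoint on the crossed edge. At an irregular crossing, let $z$ be the nearer of two endpoints that differ. The link attached to $z$ in the other triangle cannot enter the open quadrilateral there. It thus lies in the edge and is exceptional. Each endpoint of an exceptional link arises in this way at most twice, so there are $O(n)$ irregular crossings.

We remove the exceptional links and cut the walks at the irregular crossings. This leaves $O(n)$ pieces, which we call \emph{runs}.

\textbf{Step 3.} We show that the angles of the chords of a run add up to at most $2\pi$. At each end of an inner chord, let $\mu_L,\mu_R\in[-1,1]$ be the slopes \eqref{eq:slopes} toward its two neighbors. Set
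\begin{equation}
H=F(\mu_L+\mu_R)\in[0,2\pi],\qquad F(u)=\int_{-2}^{u}\frac{\mathrm{d}\tau}{\sqrt{|\tau|(2-|\tau|)}}.
\end{equation}

At a regular crossing, \eqref{eq:pot} is an equality at the crossing point and an inequality at the endpoints of the neighbors. Each slope therefore grows by at most the slope of $\ell_{TT'}$ in its direction. The two directions are opposite and $\ell_{TT'}$ is affine. Hence $H$ does not increase.

Now consider a chord of angle $\theta$ with initial slopes $\sin\alpha_L$ and $\sin\alpha_R$, where $\alpha_L,\alpha_R\in[-\frac\pi2,\frac\pi2]$. For $0\leq\tau\leq\theta$, let
\begin{equation}
u(\tau)=\sin(\alpha_L-\tau)+\sin(\alpha_R-\tau).
\end{equation}
By Proposition \ref{prop:quad}, both arguments stay in $[-\frac\pi2,\frac\pi2]$, and the final value of $\mu_L+\mu_R$ is at most $u(\theta)$. For $a,b\in[-1,1]$ with $a+b=u$,
\begin{equation}
\sqrt{1-a^2}+\sqrt{1-b^2}\geq\sqrt{|u|(2-|u|)}.
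\end{equation}
Indeed, for fixed $u$ the left-hand side is concave in $a$, and equality holds at both ends of the admissible interval. Thus $-u'\geq\sqrt{|u|(2-|u|)}$, and $H$ decreases by at least $\theta$ along the chord. This proves the bound. Since the angles take finitely many positive values, runs are finite and not cyclic.

\textbf{Step 4.} Let $S$ be an edge or one of the segments $S_m$. We show that the angles $\theta_1,\ldots,\theta_r$ of the chords between two successive visits of a run to $S$ add up to at least $\pi$.

The normals to the crossed edges, taken in the direction of the crossing, have arguments $\alpha_0,\ldots,\alpha_r$ with $|\alpha_j-\alpha_{j-1}|=\theta_j$ and $\alpha_r-\alpha_0\in\pi\mathbb{Z}$. It suffices to exclude $\alpha_r=\alpha_0$. The direction of the $j$th chord has an argument at distance less than $\pi/2$ from both $\alpha_{j-1}$ and $\alpha_j$. We close the arc by a part of $S$, with argument $\alpha_0\pm\pi/2$. By Item 2, this gives a simple loop. If $\alpha_r=\alpha_0$, then cyclically consecutive arguments differ by less than $\pi$, so the loop has turning number $0$. This is impossible for a simple loop.

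By Step 3, each run thus visits each edge and each $S_m$ at most three times. There are $O(n)$ runs and $O(n)$ exceptional links, and both bounds follow.
\end{proof}

\section{Resolution of the Continuous-Domain Problem}\label{sec:res}

\subsection{Definitions and Assumptions}

We study the loss \eqref{eq:loss} under two assumptions.
\begin{itemize}
\item[]\emph{Assumption 1.} No segment lies in $\partial\Omega$, and any two segments have at most one common point.
\item[]\emph{Assumption 2.} The weight $\lambda$ is positive, and $E(y,\cdot):\R^M\to[0,\infty]$ is proper, convex, and lower-semicontinuous.
\end{itemize}
Assumption 2 covers exact interpolation as well as the \emph{quadratic loss} $E(y,s)=\frac12|y-s|^2$. For the latter, Proposition \ref{prop:cont} shows that there is no minimizer when $M=1$ and $|y|>2\lambda$. The minimizing sequences then concentrate into a streak along the segment. In the spirit of \cite{GU}, we set $\J^\star=\inf_{\BV(\Omega)}\J$ and
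\begin{equation}
\V=\big\{f:\ f=\w\text{-}\lim_kf_k\ \text{ for some sequence with }\J(f_k)\to\J^\star\big\}.
\end{equation}
This set contains every minimizer. A streak leaves no mark on the limit $f$.

\subsection{Representer Theorem}\label{sec:RT}

Theorem \ref{th:RT} is proved in \ref{app:RT}.

\begin{Theorem}\label{th:RT}
Under Assumptions 1 and 2, the set $\V$ is nonempty, convex, and compact in $L^1$. Each of its extreme points can be written as
\begin{equation}\label{eq:spline}
f=\sum_{k=1}^Ka_k\one_{P_k},\qquad K\leq M,
\end{equation}
where each $P_k$ is a simple polygon with at most $CMn=O(M^3)$ corners and $C$ is an absolute constant. Every corner lies on one of the segments or is a corner of $\Omega$. Moreover, if $\J$ has a minimizer, then it has one of this form.
\end{Theorem}

When the segments have only $O(M)$ intersection points, the bound improves to $O(M^2)$. The next result shows that the conclusion depends on the failure of $\w$-continuity. For measurements in $L^2$, the absence of corners is known \cite{CDPP}, and the argument is the usual one.

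\begin{Proposition}\label{prop:nogo}
If $\bnu$ is replaced in \eqref{eq:loss} by a $\w$-continuous linear map $\bm\eta:\BV(\Omega)\to\R^M$, then no nonzero polygonal spline is a minimizer with finite loss.
\end{Proposition}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:nogo}}]
A minimizer $f$ has the least TV among the functions with the same measurements. Hence there is $c$ such that $\langle c,\bm\eta(\cdot)\rangle\leq\TV$, with equality at $f$. Suppose that $f$ is a nonzero polygonal spline. Let $h$ be an affine function that vanishes at one corner of the convex hull of its support and is positive on the rest of this hull.

For small $r$, the functions $g_r=f\one_{\{h<r\}}$ are dilates of one another. Their jumps along rays from the corner are not parallel to $\{h=r\}$, so $\TV(f)-\TV(f-g_r)=\kappa r$ with $\kappa>0$. Thus $\langle c,\bm\eta(g_r/r)\rangle\geq\kappa$, although $g_r/r$ is $\w$-convergent to $0$.
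\end{proof}

\subsection{Optimality of the Bound}\label{sec:sharp}

The segments have only $O(M^2)$ intersections. Nevertheless, an optimal boundary can be made to visit them in an order that forces it across many segments between any two visits. The construction is in \ref{app:sharp}.

\begin{Theorem}\label{th:sharp}
For arbitrarily large $M$, there are $M$ segments and data $y$ with the following property, for the quadratic loss and $\lambda=1$. Every extreme point of $\V$ is a nonzero positive combination of indicators of simple polygons with at least $M^3/100$ corners each. One extreme point is a multiple of a single such indicator.
\end{Theorem}

\section{Polynomial-Time Resolution}\label{sec:algo}

In this section, the corners of $\Omega$, the endpoints of the segments, $y$, and $\lambda$ are rational. The size of the input is their total bit length. All proofs are in \ref{app:algo}.

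\begin{Theorem}\label{th:algo}
Under Assumptions 1 and 2, and for the quadratic loss, a deterministic algorithm computes $K\leq M$ simple polygons $P_k$ and coefficients $a_k$ such that
\begin{equation}
\J\Big(\sum_{k=1}^Ka_k\one_{P_k}\Big)\leq\inf_{f\in\BV(\Omega)}\J(f)+\epsilon,
\end{equation}
in time polynomial in the size of the input and in $\log(1/\epsilon)$.
\end{Theorem}

The polynomial has a high degree, and we make no claim of practical speed. By duality and \eqref{eq:feasible}, the task is to detect circuits of negative cost. We first show that short circuits of a special shape suffice. A link is a \emph{reversal} if it is entered and left through the same edge. A walk is \emph{direct} if it has no reversal.

\begin{Proposition}\label{prop:short}
If $c\notin\C$, then $\beta=\sup_\Gamma(-w(\Gamma)/\#\Gamma)>0$ is attained by a circuit with at most $Cn^2$ links that satisfies one of the following.
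\begin{itemize}
\item[(a)] It has a crossing at a vertex, and at most one reversal between consecutive such crossings.
\item[(b)] It is direct and avoids $V$.
\end{itemize}
\end{Proposition}

There are still exponentially many types, but few are needed for direct walks that issue from a given point. A walk has the \emph{start} $(T,x,T')$ if it begins at $x\in T$ and its first crossing leads to $T'$. It \emph{ends with a crossing} if its last link is reduced to that crossing point.

\begin{Proposition}\label{prop:DP}
Given rational $c$, a start at a vertex, an integer $k$, and $\delta>0$, one can compute a list of types in time polynomial in the size of the data, in $k$, and in $\log(1/\delta)$, with the following property. Let $R$ be a direct walk with this start that ends with its $k$th crossing. Then some direct walk $R'$ of a listed type has the same start, the same number of crossings, the same last crossing, and $w(R')\leq w(R)+\delta$.
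\end{Proposition}

This takes care of Case (a). In Case (b), no point of the circuit is known. We show that a nearly optimal walk that issues from a vertex spirals toward the circuit and reveals its type. The penalty $\beta$ is unknown as well, but it does not affect the comparison of walks with equally many crossings.

\begin{Proposition}\label{prop:oracle}
Given rational $c$ and $\epsilon>0$, one can, in time polynomial in the size of the data and in $\log(1/\epsilon)$, either find a circuit with $w(\Gamma)<0$ or correctly assert that $c\in(1+\epsilon)\C$.
\end{Proposition}

\appendix
\section{Proofs}

\subsection{Proofs of Section \ref{sec:RT}}\label{app:RT}

\begin{proof}[\textbf{Proof of Theorem \ref{th:RT}}]\hfill

\textbf{Step 1.} We describe $\V$. Minimizing sequences have bounded TV, and their convex combinations are minimizing. With a diagonal argument, this shows that $\V$ is nonempty, convex, and compact. Moreover, $\J^\star$ is the minimum of $E(y,\cdot)+\lambda\Phi$, and
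\begin{equation}\label{eq:V}
\V=\big\{f:\ (f,s)\in\Phi(s)\B\ \text{ for some minimizer $s$ of }E(y,\cdot)+\lambda\Phi\big\}.
\end{equation}
For one inclusion, pass to a subsequence along which $\bnu(f_k)$ and $\TV(f_k)$ converge, and use lower semicontinuity. For the other, approximate $(f,s)$ as in the definition of $\B$ and restore the samples $s$ with a linear right inverse of $\bnu$.

Let $f\neq0$ be extreme in $\V$ and let $s$ be as in \eqref{eq:V}. After scaling, $\Phi(s)=1$. Choose $c\in\C$ with $\langle c,s\rangle=1$, and consider the face
\begin{equation}
\F_c=\{(g,r)\in\B:\langle c,r\rangle=1\}.
\end{equation}
The point $(f,s)$ is extreme in $\F_c\cap\{r=s\}$, which is cut out of $\F_c$ by $M-1$ hyperplanes. By Dubins' theorem, it is a convex combination of at most $M$ extreme points of $\F_c$. It thus suffices to study an extreme point $(g,r)$ of $\F_c$ with $g\neq0$.

\textbf{Step 2.} We show that $g$ comes from a Jordan curve. By Proposition \ref{prop:hull} and Milman's theorem, $(g,r)$ is the limit of $(W_{\gamma_k},\bnu(W_{\gamma_k}))/|\gamma_k|$ for generic simple loops $\gamma_k$. The enclosed areas are at most $\min(|\Omega|,|\gamma_k|^2)$. Since $g\neq0$, we may assume that $|\gamma_k|\to L\in(0,\infty)$. Parametrize $\gamma_k$ at constant speed on $\R/\mathbb{Z}$. Along a subsequence, $\gamma_k$ converges uniformly to a Lipschitz curve $\gamma$, and $g=W_\gamma/L$ takes its values in $\{0,\pm1/L\}$.

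Suppose that $\gamma(t_1)=\gamma(t_2)$ with $t_1\neq t_2$. The segment $[\gamma_k(t_1),\gamma_k(t_2)]$ splits $\gamma_k$ into two loops. Their winding numbers add up to $W_{\gamma_k}$, and their lengths tend to $L_1,L_2>0$ with $L_1+L_2=L$. In the limit,
\begin{equation}
(g,r)=\tfrac{L_1}{L}(g_1,r_1)+\tfrac{L_2}{L}(g_2,r_2),
\end{equation}
where $(g_i,r_i)\in\B$ and $L_ig_i$ is integer-valued. Extremality gives $g=g_1$, which is impossible because $L_1<L$ and $g\neq0$. Hence $\gamma$ is injective.

\textbf{Step 3.} We show that $\gamma$ consists of tight segments. Take the potentials of Proposition \ref{prop:pot} with $\beta=0$. Define the \emph{slack} of an arc of $\gamma_k$ as its length minus the sum of the increments of the $\psi_T$ over its passages through the triangles. The slack is nonnegative and additive. Its total value is $|\gamma_k|-\langle c,\bnu(W_{\gamma_k})\rangle$, which tends to $0$.

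A compact arc of $\gamma$ in the interior of $T$, or in the relative interior of an edge of $T$ on $\partial\Omega$, is approximated within $T$. Its length is thus at most the increment of $\psi_T$, so it is straight and tight.

Now let $[x,x']$ be an arc of $\gamma$ in the relative interior of an edge $T\cap T'$, with unit direction $t$. Name the triangles so that $\sigma=\partial_t(\psi_{T'}-\psi_T)\geq0$. The potentials are $1$-Lipschitz, so $\sigma\leq2$. Extend $\ell_{TT'}$ to an affine function with gradient $\sigma t$. The function $\Psi$ that equals $\psi_{T'}$ on $T'$ and $\psi_T+\ell_{TT'}$ on $T$ is continuous.

Let the corresponding arc of $\gamma_k$ go from $x_k$ to $x_k'$, and let $b_k$ be the integral of the negative part of $t\cdot\dot\gamma_k$ over it. The length of this arc is at least $t\cdot(x_k'-x_k)+2b_k$. Its sum of increments is at most $\Psi(x_k')-\Psi(x_k)+\sigma b_k$. As the slack tends to $0$, we obtain $|x'-x|\leq\psi_{T'}(x')-\psi_{T'}(x)$. Hence $[x,x']$ is tight in $T'$.

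\textbf{Step 4.} We show that $\gamma$ is a tight system. As links, we take the closures of its maximal arcs in open triangles, and its maximal nondegenerate arcs in single edges. The latter are assigned to the triangle found in Step 3. A link of the first kind can be short only near a vertex. Since $\gamma$ has finite length, the links are locally finite away from $V$ and cover $\gamma\setminus V$.

If two links of one triangle meet, then they are consecutive, because $\gamma$ is injective. By (T2), their union is straight. It then lies in an edge, which contradicts maximality. The links of a triangle are therefore disjoint, and the at most $n$ components of $\gamma\setminus V$ yield tight walks. Items 1--3 of Definition \ref{def:tight} hold. If two neighbors had the same orientation, then $W_\gamma$ would take three distinct values. Thus Item 4 holds as well.

By Theorem \ref{th:count}, $\gamma$ bounds a simple polygon. By \eqref{eq:snell}, it has no corner outside $\Sigma\cup V$, so it has $O(Mn)$ corners. This proves \eqref{eq:spline}.

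\textbf{Step 5.} Let $f\neq0$ be a minimizer. Then $\TV(f)=\Phi(\bnu(f))$, so $\langle c,\bnu(f)\rangle=\TV(f)$ for some $c\in\C$. By \eqref{eq:coarea}, the same equality holds for almost every $f_t$. It then holds for each signed indicator $\chi$ of a Jordan domain in the decomposition of such an $f_t$.

The points of $\F_c$ with first component $\chi/\TV(\chi)$ form a nonempty compact face of $\F_c$, because $\chi/\TV(\chi)$ is extreme in the TV ball. Steps 2--4 apply to an extreme point of this face, so the Jordan domain is a polygon as in the statement.

A convex cone in $\R^M$ contains the convergent integrals and series of its elements. Hence $\bnu(f)$ lies in the cone generated by the vectors $\bnu(\chi)$. By Carath\'eodory's theorem, $\bnu(f)=\sum_{k\leq M}b_k\bnu(\chi_k)$ with $b_k\geq0$. The function $\sum_kb_k\chi_k$ has the same samples as $f$, and its TV is at most $\sum_kb_k\langle c,\bnu(\chi_k)\rangle=\TV(f)$. It is thus a minimizer.
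\end{proof}

\subsection{Proofs of Section \ref{sec:sharp}}\label{app:sharp}

\begin{proof}[\textbf{Proof of Theorem \ref{th:sharp}}]\hfill

\textbf{Step 1.} We construct the segments. Let $\Omega=[-2,2]^2$ and $Q=[0,1]\times[-1,0]$. Fix a large even integer $r$ and let $\delta>0$ be small in terms of $r$. For $0\leq i<r$, set $h_i=i$ if $i$ is even and $h_i=i+r$ if $i$ is odd. In the coordinates $(p,q)=(r^2x_1,x_2/\delta)$, define the strips
\begin{align}
X_i&=\{0\leq p\leq r^2,\ |q-h_i|\leq\tfrac14\},&&0\leq i<r,\\
Y_j&=\{0\leq p\leq r^2,\ |q-p+rj|\leq\tfrac14\},&&-1\leq j\leq r.
\end{align}
They lie within $O(\delta)$ of the top side of $Q$, and the strips of each family are disjoint. Each integer $k\in[0,r^2]$ equals $h_i+rj$ for exactly one pair $(i,j)$. The set $Z_k=X_i\cap Y_j$ projects onto $[k-\frac12,k+\frac12]\cap[0,r^2]$ on the $p$-axis, and all other intersections are empty. Since the even indices come first in the order of the heights $h_i$, at least $r/2-2$ strips $X_i$ separate $Z_k$ from $Z_{k+1}$.

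Let $\zeta$ be the vector field $\frac12(\sum_i\one_{X_i}+\sum_j\one_{Y_j})e_2$ on the strips. Along each of the other three sides of $Q$, attach an outer rectangle of width $\delta$ on which $\zeta$ is the outer unit normal of that side. Elsewhere, set $\zeta=0$. Then $|\zeta|\in\{0,\frac12,1\}$ almost everywhere, and
\begin{equation}
\operatorname{div}\zeta=\sum_{m=1}^Mc^0_m\,\mathcal{H}^1|_{S_m},\qquad c_m^0\neq0,
\end{equation}
where the $S_m$ are the $M=4r+10$ long sides of the strips and rectangles.

A generic loop with right-hand normal $\mathbf{n}$ satisfies $\langle c^0,\bnu(W_\gamma)\rangle=\int_\gamma\zeta\cdot\mathbf{n}$. Consider a counterclockwise loop through the three rectangles and across $Z_{r^2},\ldots,Z_0$, with connections of total length $O(\delta)$. Both its length and this integral are $4+O(\delta)$. Hence $c^0$ has dual norm $\kappa\in[1-O(\delta),1]$. We set $c=c^0/\kappa$.

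\textbf{Step 2.} Consider a generic simple loop with
\begin{equation}\label{eq:near}
\int_\gamma\zeta\cdot\mathbf{n}\geq(1-\sqrt\delta)|\gamma|.
\end{equation}
Its length is bounded independently of $\delta$, because the integral is at most the mass of $\operatorname{div}\zeta$. We claim that, for small $\delta$, it has winding number $1$ on a fixed disk in $Q$. We also claim that it visits $Z_{r^2-1},\ldots,Z_1$ in this order, along an arc contained in $\{\frac14\leq p\leq r^2-\frac14\}$.

Take any sequence of such loops with $\delta\to0$. Since $|\zeta-\mathbf{n}|^2\leq2(1-\zeta\cdot\mathbf{n})$, the mean of $|\zeta-\mathbf{n}|^2$ along the loops tends to $0$. Their lengths do not tend to $0$, because a short loop sees at most two adjacent sides of $Q$, whereas $\int_\gamma\mathbf{n}=0$.

A subsequence of the unit-speed parametrizations therefore converges uniformly to a closed curve in $\partial Q$. Inside a side, its velocity is the counterclockwise unit tangent. Near a corner, the scalar product of its velocity with the sum of the two tangents equals $1$. The limit thus runs counterclockwise around $\partial Q$ at unit speed, which gives the winding number. While it crosses $\{|p-k|\leq\frac14\}$ on the top side, the approximating loops spend most of their time in $\{|\zeta|=1\}$, and hence in $Z_k$. This proves the claims.

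\textbf{Step 3.} Fix such a $\delta$. An extreme point $(g,s)$ of $\F_c$ is a limit of normalized loops that satisfy \eqref{eq:near}. By Step 2, $g$ is nonnegative and nonzero. By the proof of Theorem \ref{th:RT}, the loops converge to the boundary of a simple polygon, which is a tight system and inherits the ordered visits.

Between the visits to $Z_{k+1}$ and $Z_k$, this boundary meets at least $r-4$ disjoint horizontal segments $S_m$. Since $c_m\neq0$, \eqref{eq:snell} shows that its first point on each of them is a corner or belongs to $V$. These points are all distinct because the boundary is simple. The number of corners is thus at least
\begin{equation}
(r^2-2)(r-4)-n=r^3-O(r^2)\geq M^3/100.
\end{equation}

Finally, fix one extreme point $(g,s)$ of $\F_c$ and set $y=s+c$. Since $c\in\partial\Phi(s)$, the vector $s$ is the unique minimizer of $\frac12|y-\cdot|^2+\Phi$. By \eqref{eq:V}, $\V=\{f:(f,s)\in\F_c\}$. Hence $g$ is extreme in $\V$, and Dubins' theorem gives the statement for the other extreme points.
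\end{proof}

\subsection{Proofs of Section \ref{sec:algo}}\label{app:algo}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:short}}]\hfill

\textbf{Step 1.} We show that $\beta$ is attained. It is positive by \eqref{eq:feasible}, and finite because the crossing costs are bounded. Perturb a nearly optimal circuit into a generic loop with finitely many self-intersections, none on an edge, and split it into simple loops. Lengths, samples, and numbers of crossings are additive, and a loop without crossings has positive cost. One of the simple loops is therefore nearly optimal too.

The cost of a simple loop is at least $-\sum_m|c_m||S_m|$, so its number of crossings is bounded. After straightening, we obtain a maximizing sequence with finitely many types, and compactness applies.

Among the optimal circuits, choose a type with the fewest links. The optimal circuits of this type form a compact convex set. Let $\Gamma$ be an extreme point of it. We have $w_\beta\geq0$ on circuits and $w_\beta(\Gamma)=0$, so $\Gamma$ is tight.

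\textbf{Step 2.} We show that $\Gamma$ is a tight system. If two links of one triangle met, then exchanging their endpoints would not increase the length. This would split $\Gamma$ into two optimal circuits with fewer links. Hence Item 2 of Definition \ref{def:tight} holds. In particular, reversals have positive length, since otherwise the two adjacent links would meet or $\Gamma$ would be reduced to a point.

Thicken each edge into a band and each vertex into a disk. In the resulting planar surface, the links and their crossings form a Jordan curve. This gives Item 4.

Suppose that no crossing between a reversal and the next one is at a vertex, where the two reversals may coincide. Sliding these crossings changes the cost affinely for small $h$ of either sign. This contradicts extremality. We obtain Item 3, as well as the alternative between (a) and (b). Theorem \ref{th:count} bounds the number of links.
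\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:DP}}]
A \emph{directed edge} is an ordered pair of adjacent triangles. For a direct type $\tau$ with the given start, let $g_\tau(x)$ be the least cost of a walk of type $\tau$ that ends with a crossing at $x$. At stage $j$, each directed edge that can be reached with $j$ crossings is divided into closed intervals, called \emph{pieces}. Each piece is labeled with a type $\tau$ such that, on the piece, $g_\tau$ is within $j\delta/k$ of the minimum over all direct types with $j$ crossings. At stage $1$, there is one piece.

\textbf{Step 1.} We describe a pruning routine. For a piece $(I,\tau)$ on an edge that leads into $T$, set
\begin{equation}
G_I(z)=\min_{x\in I}\big(g_\tau(x)+|z-x|\big),\qquad z\in T.
\end{equation}
This function is $1$-Lipschitz and is evaluated by a convex program. If $x,x',z',z$ lie in this cyclic order on $\partial T$, then $[x,z']$ meets $[x',z]$. Hence $|z-x|+|z'-x'|\leq|z'-x|+|z-x'|$.

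Consider pieces $I_1,\ldots,I_p$ in order on one arc of $\partial T$. By this inequality, the differences $G_{I_i}-G_{I_{i'}}$ with $i<i'$ are all monotone, in the same sense, on the complementary arc. The same is true of the difference between the minima over the first and the second half of the list. We locate an approximate change of sign by bisection and recurse on the two subarcs.

In polynomial time, this divides the complementary arc into at most $p$ intervals and assigns a different piece $I$ to each. On each interval, $G_I$ is within $\delta/(2k)$ of $\min_iG_{I_i}$.

\textbf{Step 2.} To pass to stage $j+1$, we apply the routine twice. First, we apply it to the pieces of each directed edge, with the other two edges of $T$ as the complementary arc. At most one of the resulting intervals extends over both edges, and we split it at the vertex. Second, for each exit edge of $T$, we apply the routine to the pieces of both entry edges that survived on it. The resulting intervals are the new pieces, and their types are extended by the exit crossing.

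The error grows by at most $\delta/k$. The total number of pieces grows by at most one per directed edge, so it never exceeds $6nk$. The labels at stage $k$ form the required list.
\end{proof}

In the last two proofs, a positive number is \emph{moderate} if the absolute value of its logarithm is bounded by a polynomial in the size of the data and in $\log(1/\epsilon)$. The lengths of the edges, the sines of the angles of the triangles, and the distances between disjoint edges are moderate.

\begin{proof}[\textbf{Proof of Proposition \ref{prop:oracle}}]
We describe a search that finds a negative circuit whenever $c\notin(1+\epsilon)\C$. If it finds none, the algorithm asserts that $c\in(1+\epsilon)\C$. Assume thus that $c\notin(1+\epsilon)\C$, and let $N$ be the bound of Proposition \ref{prop:short}.

\textbf{Step 1.} We bound $\beta$ from below. Proposition \ref{prop:short}, applied to $c/(1+\epsilon)$, gives a circuit $\Gamma_0$ with at most $N$ links and $w(\Gamma_0)<-\epsilon|\Gamma_0|$. For its type, $s$ is affine in the crossing points and vanishes whenever they all coincide.

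Suppose that $\Gamma_0$ is very short. If it crosses a single edge, translate it along this edge until it reaches an endpoint $v$. Otherwise, its edges share a vertex $v$ whose distance to $\Gamma_0$ is at most a moderate multiple of $|\Gamma_0|$. In both cases, dilate $\Gamma_0$ about $v$ until a crossing point reaches the far end of its edge. This multiplies the cost and the length by the same factor.

We may thus assume that $|\Gamma_0|\geq\rho$, for a moderate $\rho$ that depends only on the triangulation. Hence $\beta\geq\beta_0:=\epsilon\rho/N$.

\textbf{Step 2.} We describe the search. Set $N'=(12n+1)(N+2)$, and let $\delta$ be a moderate accuracy to be fixed below. Compute the lists of Proposition \ref{prop:DP} for all starts at vertices and all $k\leq N'$. Do the same for $-c$, which amounts to reversing the walks.

A walk between two vertices with at most one reversal consists of a direct part, one link, and another direct part. Either part may be empty. By pairing listed types and solving convex programs, we find such walks with optimal cost up to $O(\delta)$. We use them as the arcs of a graph whose nodes are the pairs formed by a triangle and one of its vertices. The arcs are weighted by rational upper bounds on their costs.

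The \emph{first test} looks for a negative cycle in this graph with the Bellman--Ford algorithm. The \emph{second test} takes each terminal part of a listed type that closes up, and minimizes $w$ over the circuits of that type.

Let $\Gamma$ be the circuit of Proposition \ref{prop:short} for $c$, so that $w(\Gamma)\leq-\beta_0$. In Case (a), the first test succeeds if $N\delta$ is small compared with $\beta_0$. From now on, we assume Case (b) and set $q=\#\Gamma$.

\textbf{Step 3.} We construct a walk that spirals from a vertex toward $\Gamma$. Fix a crossing $\xi$ of $\Gamma$, and consider direct walks that end with $\xi$. Such a walk is \emph{$\delta$-optimal} if its cost $w_\beta$ is within $\delta$ of the infimum over those with the same start. This infimum is bounded below by (T1). The walk is \emph{aligned} if its type is a terminal part of the periodic repetition of the type of $\Gamma$, stopped at $\xi$. Appending a turn of $\Gamma$ preserves both properties. We claim that some aligned $2\delta$-optimal walk begins at a vertex.

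Take a $\delta$-optimal walk that begins at a vertex of a triangle visited by $\Gamma$ and leaves it through the same edge as $\Gamma$. If it is not aligned, then let $R_1$ be its longest aligned terminal part, which begins with triangles $T,T'$. Let $R_2$ be the part of the repetition of $\Gamma$ with the same type. Both are $\delta$-optimal, since $R_1$ is a terminal part of such a walk and $R_2$ is tight. They begin on the two edges of $T$ other than $T\cap T'$, on either side of the opposite vertex $v$.

Let $R_3$ be a $\delta$-optimal walk with start $(T,v,T')$ and more crossings than $R_1$. Suppose that a link of $R_3$ begins between the corresponding links of $R_1$ and $R_2$ and meets neither. It is not a reversal, so it ends on their common exit edge, strictly between them. This cannot continue up to $\xi$, where $R_1$ and $R_2$ coincide.

There is thus a first index at which the link of $R_3$ meets the link of some $R_i$, $i\in\{1,2\}$, and their types agree up to that link. Exchange the endpoints of these two links, together with the remainders of the walks. Both new walks are direct and keep their starts, and the total cost does not increase. The one that begins at $v$ is therefore aligned and $2\delta$-optimal. We call it $R$ and extend it to more than $N'$ crossings.

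\textbf{Step 4.} We deal with close passages to the vertices. Let $\eta$ be moderate, with $(1+|c|)\eta$ small compared with $\beta_0$. Split the first $N'$ crossings of $R$ into at least $12n+1$ blocks of $q+2$ consecutive crossings. Suppose that each block has a point within $\eta$ of an endpoint of its edge. Two such points then share the directed edge and the endpoint.

Deleting the part of $R$ between them yields a direct walk with the same start. This part therefore has $w_\beta\leq2\delta+O((1+|c|)\eta)$, and it contains at least one crossing. Moving its ends to the vertex gives a direct circuit through a vertex, with at most $N'$ links and $w\leq-\beta_0/2$. The first test succeeds.

\textbf{Step 5.} Otherwise, $R$ has consecutive crossing points $x_a,\ldots,x_{a+q+1}$ at distance at least $\eta$ from the endpoints of their edges. Replace the part of $R$ up to $x_{a+q}$ by the walk of Proposition \ref{prop:DP}. The number of crossings is unchanged, so the resulting walk $R'$ is $3\delta$-optimal. Let $x_j'$ be its points and set $e_j=|x_j'-x_j|$. Then $e_{a+q}=e_{a+q+1}=0$.

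We show by backward induction on $j=a+q,\ldots,a+1$ that $x_{j-1}'$ lies on the same directed edge as $x_{j-1}$, and that
\begin{equation}\label{eq:shadow}
e_{j-1}\leq\Lambda\big(e_j+e_{j+1}+\sqrt\delta\big),
\end{equation}
where $\Lambda\geq1$ is moderate and independent of $\delta$. We take $\delta$ so small that $(3\Lambda)^{N+1}\sqrt\delta\leq\eta/2$.

The points $x_j$ and $x_j'$ are at distance at least $\eta/2$ from the endpoints of their edge. The adjacent links of both walks lead to other edges, so their lengths are moderate. As a function of a displacement $|h|\leq\eta/4$ of the $j$th point, the cost of either walk thus has its second derivative bounded by a moderate number. At $h=0$, it is within $3\delta$ of its minimum. Consequently, both walks satisfy \eqref{eq:snell} up to a moderate multiple of $\sqrt\delta$.

The outgoing directions differ by at most a moderate multiple of $e_j+e_{j+1}$. The tangential components of the incoming directions therefore differ by at most a moderate multiple of $e_j+e_{j+1}+\sqrt\delta$. The chord $[x_{j-1},x_j]$ meets both of its edges at angles whose sines are moderate, because its endpoints stay away from the vertices. The same kind of bound thus holds for the incoming directions themselves, and then for the points at which the two backward rays meet the line of the previous edge. For a suitable $\Lambda$, these points are within the right-hand side of \eqref{eq:shadow}, which is at most $\eta/2$. Both are then interior to that edge, and the induction is complete.

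The type of $\Gamma$ is therefore, up to a cyclic shift, a terminal part of a listed type. The second test succeeds.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{th:algo}}]
We use the standard recovery of a primal solution from the ellipsoid method \cite{GLS}. Square roots and intermediate results are rounded to moderate precision. Finite-dimensional duality gives
\begin{equation}
\J^\star=\min_s\big(\tfrac12|y-s|^2+\lambda\Phi(s)\big)=\max_{c\in\C}D(c),\qquad D(c)=\lambda\langle c,y\rangle-\tfrac{\lambda^2}{2}|c|^2.
\end{equation}
By Proposition \ref{prop:cont}, $\C$ contains $\{\|c\|_1\leq2\}$. The circuits that go back and forth along one edge of $S_m$ show that $\C\subset[-2,2]^M$. We record these circuits.

Run the ellipsoid method from a ball that contains this cube. A center outside the cube is cut off by a recorded circuit. At a center $c$ in the cube, apply Proposition \ref{prop:oracle} with a sufficiently small moderate accuracy. If it returns a circuit $\Gamma$, then record it and cut with the constraint $\langle\cdot,s(\Gamma)\rangle\leq|\Gamma|$. Otherwise, $D(c)\leq\J^\star+\epsilon/4$, and we cut with the gradient of $D$, or stop if this gradient vanishes.

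Let $\C'\supset\C$ be the polytope defined by the recorded circuits $\Gamma_i$. No point of $\C'$ with $D>\J^\star+\epsilon/4$ is ever cut off. If $\max_{\C'}D>\J^\star+\epsilon/2$, then these points contain a ball of moderate radius. After polynomially many steps, the volume of the ellipsoid excludes this. By duality again,
\begin{equation}
\min_{b\geq0}\Big(\tfrac12\Big|y-\sum_ib_i\,s(\Gamma_i)\Big|^2+\lambda\sum_ib_i|\Gamma_i|\Big)=\max_{\C'}D\leq\J^\star+\frac\epsilon2.
\end{equation}

We solve this convex quadratic program, which has polynomial size. We then perturb each $\Gamma_i$ into a generic loop with rational corners and split it into simple loops. Finally, we pass to a basic solution of the linear program that minimizes the weighted length of these loops for fixed samples. At most $M$ loops remain. The TV of the corresponding polygonal spline is at most this weighted length. With small enough perturbations and rounding errors, its loss is at most $\J^\star+\epsilon$.
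\end{proof}

\end{document}
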